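\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}

\title{Exact approximation orders of the efficient hinging hyperplanes neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
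\maketitle

\begin{abstract}
In this paper, the approximation order of the efficient hinging hyperplanes (EHH) neural network on $[0,1]^n$ is determined. The known proof of its universal approximation property interpolates on a grid, which gives the error $M^{-2/n}$ with $M$ neurons, however smooth the target is. It is proved that for every non-affine $f$ with $n+1$ integrable derivatives, the best error in every $L_p$ norm has the exact order $M^{-1-1/\rho(f)}$, where $\rho(f)\in\{1,\ldots,n\}$ is an explicit interaction order. On the unit ball of a Sobolev space of smoothness $s$ that is compactly embedded in $L_p$, the exact order is $M^{-\min\{s,n+1\}/n}$. No logarithmic factors are lost, and the lower bounds allow arbitrary weights. The upper bounds come from a pruning theorem for networks whose weights are bounded in $\ell_1$. In particular, for a smooth target the grid network with $(q+1)^n$ neurons can be pruned to $O(q^{2n/(n+1)})$ neurons without changing the order of its error.
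\end{abstract}

\section{Introduction}

In black-box identification of a nonlinear system, an unknown function of $n$ regressors is replaced by a parametrized model. A universal approximation theorem guarantees that a large enough model is accurate. The cost of identification, however, depends on how large the model has to be.

The efficient hinging hyperplanes (EHH) neural network of Xu, Tao, Li, Xi, Suykens and Wang \cite{Xu} is a piecewise linear (PWL) model designed for this task. Each neuron is a minimum of rectified input variables, so the interactions in a trained network can be read off directly. The main theorem of \cite{Xu} states that these networks are dense in $C([0,1]^n)$. Its proof uses all neurons with offsets on a uniform grid, and needs of the order of $\varepsilon^{-n/2}$ neurons to reach the accuracy $\varepsilon$ for a smooth non-affine target. The experiments in \cite{Xu} suggest that far fewer are enough.

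We determine how many are needed. Let $E_M(f)_p$ be the least $L_p$ error attainable with $M$ neurons, $1\le p\le\infty$.
\begin{itemize}
\item Every non-affine $f\in W^{n+1,1}$ satisfies $E_M(f)_p\asymp M^{-1-1/\rho(f)}$, where $\rho(f)\in\{1,\ldots,n\}$ is determined by which mixed derivatives of $f$ vanish (Theorem \ref{thm-single}). The required number of neurons is thus of order $\varepsilon^{-\rho/(\rho+1)}$, which is $o(1/\varepsilon)$ in every dimension.
\item On the unit ball of $W^{s,\tau}$ with $s>n(1/\tau-1/p)_+$, the worst-case error has the order $M^{-\min\{s,n+1\}/n}$ (Theorem \ref{thm-class}). On H\"older classes with $s<n+1$, one fixed hidden layer attains this order (Theorem \ref{thm-fixed}).
\item A network whose weights have $\ell_1$ norm $V$ and whose neurons involve at most $r$ variables each can be pruned to $M$ neurons with uniform error $O(VM^{-1-1/r})$ (Theorem \ref{thm-prune}). This order is optimal.
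\end{itemize}

Section 2 reviews the earlier results. Section 3 describes the network and its relation to a box spline, and Section 4 proves the pruning theorem. The approximation orders are established in Section 5, and Section 6 concludes.

\emph{Notations.} Vectors are bold, $\one$ is the all-one vector, and $\x_\cS=(x_i)_{i\in\cS}$. We put $t_+=\max\{0,t\}$ and $\Omega=[0,1]^n$. For a multi-index, $|\bj|$ is the sum of its entries, and for a measure, $\|\mu\|$ is its total variation. The space $W^{s,\tau}$ is the Sobolev space for integer $s$ and the Slobodeckij space otherwise (the H\"older space if $\tau=\infty$). Positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on the dimension and on $s,\tau,p$. The symbol $\asymp$ denotes two-sided bounds with constants independent of $M$.

\section{Review of approximation results for the HH family}

The hinging hyperplanes (HH) model \cite{Breiman} is a sum of hinges $\ell(\x)_+$ with $\ell$ affine. The adaptive HH (AHH) model \cite{AHH} uses minima of univariate hinges $(\pm(x_i-\beta))_+$, and the EHH network keeps only the plus signs. Taking all offsets in $\{0,1/q,\ldots,(q-1)/q\}$ gives the \emph{fully connected network} of \cite{Xu}, with $(q+1)^n$ neurons including the constant. By \cite{Julian}, its outputs are the continuous PWL functions on the standard simplicial subdivision of the grid. Their best uniform error for a non-affine $C^2$ function has the order $q^{-2}\asymp M^{-2/n}$. The upper bound follows by interpolation, and the lower bound by taking a second difference inside one simplex. We are not aware of a better estimate specific to EHH networks.

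For general dictionaries and $\ell_1$-bounded weights, Siegel and Xu \cite{SX} obtain the $L_2$ rate $M^{-1/2-\sigma/n}$ when the neurons depend with smoothness $\sigma$ on $n$ parameters. A kink limits $\sigma$ to $3/2$. For the HH model, Siegel \cite{Siegel} proves the corresponding rate $M^{-1/2-3/(2n)}$ in the uniform norm, building on the discrepancy method of Matou\v{s}ek \cite{Mat}. The exponent $1+1/n$ found here exceeds both $2/n$ and $1/2+3/(2n)$ for every $n\ge2$.

Two results outside the HH family are close to ours. Davydov and Rabarison \cite{DR} showed that sums of PWL functions on several overlaid convex partitions can improve on $M^{-2/n}$, and reached $M^{-6/(2n+1)}$. DeVore and Ron \cite{DeVoreRon} obtained rates $M^{-s/n}$ for free shifts of a fundamental solution of a differential operator. They assume that each shift can be replaced by a few nearby shifts with a rapidly decaying error. The EHH neuron is also a fundamental solution, but its kinks extend to infinity, and nearby shifts in general position do not cancel them.

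Lemma \ref{lem-core} below takes the place of that assumption. It combines the rounding argument of Beck and Fiala \cite{BF} with the dyadic blocks used in hyperbolic cross approximation \cite{DTU}. Kernel sums have been sparsified before by discrepancy methods \cite{PT} and by matching Fourier coefficients \cite{TLR}. Our distribution of neurons over scales in Section 5.4 follows the idea of \cite{DeVoreRon}, and our lower bounds adapt Bakhvalov's method of bump functions in empty cells \cite{Bakh}.

\section{Efficient hinging hyperplanes neural network}

\subsection{Network structure}

For a vector $\bu$ of any length, let $\phi(\bu)=(\min_i u_i)_+$. A \emph{neuron} is a function
\[
\phi(\x_\cS-\bb)=\min_{i\in\cS}(x_i-\beta_i)_+,\qquad \emptyset\ne\cS\subset\{1,\ldots,n\}.
\]

\begin{definition}
The set $\cN_M$ consists of the functions
\begin{equation}\label{net}
g(\x)=\alpha_0+\sum_{k=1}^M\alpha_k\,\phi(\x_{\cS_k}-\bb_k),\qquad \alpha_k\in\R,\quad \bb_k\in[0,1]^{\cS_k},
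\end{equation}
and $E_M(f)_p=\inf_{g\in\cN_M}\|f-g\|_{L_p(\Omega)}$.
\end{definition}

\begin{remark}
In \cite{Xu}, the hidden layer is a graph of source nodes $(x_i-\beta)_+$ and of intermediate nodes, each the minimum of two earlier nodes with disjoint variables. The output of such a network with $M$ nodes has the form (\ref{net}). Conversely, (\ref{net}) is realized with at most $(2n-1)M$ nodes, by building each minimum as a chain whose auxiliary nodes have weight zero. Our approximation orders therefore also hold when all hidden nodes are counted.
\end{remark}

We shall often use the identity
\begin{equation}\label{cap}
\min\{\phi(\bu),b\}=\phi(\bu)-\phi(\bu-b\one),\qquad b\ge0.
\end{equation}
It shows first that the restriction on the offsets is harmless.

\begin{lem}\label{lem-offset}
On $\Omega$, a neuron with real offsets equals a constant plus at most $2n-1$ neurons with offsets in $[0,1)$ and weights $\pm1$. If the original offsets lie in $q^{-1}\Z$, so do the new ones.
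\end{lem}
\begin{proof}
A neuron with an offset $\ge1$ vanishes on $\Omega$, so only negative offsets matter. Let $\beta_j=-b<0$ be the smallest offset. If $\cS=\{j\}$, the neuron is $b+(x_j)_+$. Otherwise put $\bu=(x_i-\beta_i)_{i\in\cS\setminus\{j\}}$. By (\ref{cap}), the neuron is
\[
\min\{\phi(\bu),x_j+b\}=\phi(\bu)-\phi(\bu-b\one)+\min\{\phi(\bu-b\one),x_j\}.
\]
The last two terms are neurons with nonnegative offsets, and the first has one variable fewer. Induction on $|\cS|$ finishes the proof.
\end{proof}

\subsection{EHH neuron versus box spline}

In $r$ variables, $(\partial_1+\cdots+\partial_r)\phi$ is the indicator of the positive orthant. Hence, in the sense of distributions,
\begin{equation}\label{fund}
L\phi=\delta_{\mathbf 0},\qquad L=\partial_1\cdots\partial_r(\partial_1+\cdots+\partial_r).
\end{equation}
With $\chi$ the indicator of $[0,1]$, the associated box spline \cite{BHR} is
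\[
B(\bu)=\int_\R\chi(t)\prod_{i=1}^r\chi(u_i-t)\,dt
=\Big(\min\{1,\min_iu_i\}-\max\{0,\max_iu_i-1\}\Big)_+ .
\]
It is Lipschitz, is supported in $[0,2]^r$, takes values in $[0,1]$ and has integral $1$. Moreover,
\begin{align}
B(\bu)&=\phi(\bu)\qquad\text{for }\bu\in(-\infty,1]^r,\label{B1}\\
B(\bu)&=\sum_{e_0\in\{0,1\}}\ \sum_{\mathbf e\in\{0,1\}^r}(-1)^{e_0+|\mathbf e|}\phi(\bu-e_0\one-\mathbf e),\label{B2}\\
2^{-r}B(\cdot/2)&=B*\pi_0\quad\text{for a finitely supported measure }\pi_0.\label{B3}
\end{align}
Equation (\ref{B1}) is read from the explicit formula. For (\ref{B2}), write each $\chi$ as a difference of two unit steps. For (\ref{B3}), use $\chi(t/2)=\chi(t)+\chi(t-1)$ almost everywhere.

\section{Pruning of the EHH neural network}

\subsection{Rounding and sampling}

The first lemma is the argument of \cite{BF} with additional equality constraints.

\begin{lem}\label{lem-round}
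Let $\y\in[0,1]^P$, let $K$ linear forms on $\R^P$ be given, and let $\mathbf a_\lambda\in\R^P$ be countably many rows with $\sum_\lambda|a_{\lambda k}|\le A$ for each $k$, where $A>0$. Then there is $\z\in[0,1]^P$, with at most $2K$ coordinates outside $\{0,1\}$, such that the $K$ forms vanish on $\z-\y$ and $|\mathbf a_\lambda\cdot(\z-\y)|\le2A$ for all $\lambda$.
\end{lem}
\begin{proof}
Start with $\z=\y$ and let $\cF=\{k:0<z_k<1\}$. Call a row active if $\sum_{k\in\cF}|a_{\lambda k}|>2A$. At most $|\cF|/2$ rows are active. While $|\cF|>2K$, there is therefore a nonzero vector supported in $\cF$ that is annihilated by the $K$ forms and by the active rows. Move $\z$ along it until a coordinate reaches $0$ or $1$, and update $\cF$. The set $\cF$ shrinks at each step, so the process stops.

The value $\mathbf a_\lambda\cdot\z$ is constant while the row is active. Once the row is inactive, only coordinates in the current $\cF$ change, and the net change of each is at most $1$. This gives the bound $2A$.
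\end{proof}

Let $\mathbb T=\R/4\Z$. For $\bj=(j_0,\ldots,j_r)\in\mathbb N_0^{r+1}$, put $\ell(\bj)=\max_ij_i$. Let $\Pi_\bj$ be the translation-invariant space of real trigonometric polynomials on $\mathbb T^r$ whose frequencies $\bk\in\Z^r$ satisfy
\[
|k_i|\le2^{j_i}\quad(i=0,\ldots,r),\qquad\text{where }k_0=-(k_1+\cdots+k_r).
\]

\begin{lem}\label{lem-sample}
There is a set $\cG_\bj\subset\mathbb T^r$ of $8^r2^{|\bj|-\ell(\bj)}$ points such that, for all $F\in\Pi_\bj$,
\[
\|F\|_\infty\le2^r\max_{\cG_\bj}|F|,\qquad \sum_{\x\in\cG_\bj}|F(\x)|\le4^r2^{|\bj|-\ell(\bj)}\|F\|_1 .
\]
\end{lem}
\begin{proof}
Let $F$ be univariate of degree at most $D$, and let $\cG$ consist of $8D$ equally spaced points. Bernstein's inequality states that $\|F'\|_p\le(\pi D/2)\|F\|_p$ for $p=1,\infty$. It gives
\[
\|F\|_\infty\le\max_\cG|F|+\tfrac\pi8\|F\|_\infty,\qquad
\sum_\cG|F|\le2D\|F\|_1+\|F'\|_1\le4D\|F\|_1 .
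\]
Now choose $i^*$ with $j_{i^*}=\ell(\bj)$, and set $u_0=0$. The variables $v_i=u_i-u_{i^*}$, $i\ne i^*$, define a measure-preserving automorphism of $\mathbb T^r$, and $\bk\cdot\bu=\sum_{i\ne i^*}k_iv_i$. So an element of $\Pi_\bj$ has degree at most $2^{j_i}$ in $v_i$. Take the product grid in these $r$ variables, and apply the univariate bounds in each of them.
\end{proof}

\subsection{Error analysis}

All upper bounds in the paper rest on the next lemma.

\begin{lem}\label{lem-core}
Let $\mu$ be a finite signed measure on $[0,1]^r$ and $m\ge0$ an integer. There is a measure $\nu$, consisting of at most $m$ point masses in the support of $\mu$, such that $\|\nu\|\le\|\mu\|$ and
\[
\sup_{\R^r}|B*(\mu-\nu)|\le C_r\|\mu\|\,(m+1)^{-1-1/r}.
\]
\end{lem}
\begin{proof}
We show that for a probability measure $\mu$ and an integer $J\ge0$, there is a probability measure $\nu$ with at most $C2^{rJ}$ atoms and error at most $C2^{-(r+1)J}$. The lemma follows by treating the positive and negative parts of $\mu$ separately, and by taking $\nu=0$ for small $m$. As $B$ is Lipschitz, we may assume that $\mu$ has finite support. As $B*(\mu-\nu)$ is supported in $[0,3]^r$, we may replace $\chi$ and $B$ by their $4$-periodizations. The integral defining $B$ is then taken over $\mathbb T$.

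\emph{Step 1: decomposition.} The function $\chi$ has bounded variation. By Jackson's theorem in $L_1$ \cite[Ch.~7]{DL}, it is within $C2^{-j}$ of a trigonometric polynomial of degree at most $2^j$. Taking differences gives $\chi=\sum_{j\ge0}\chi_j$ in $L_1(\mathbb T)$, with $\deg\chi_j\le2^j$ and $\|\chi_j\|_1\le C2^{-j}$. Hence $B=\sum_\bj B_\bj$ in $L_1(\mathbb T^r)$, where
\[
B_\bj(\bu)=\int_{\mathbb T}\chi_{j_0}(t)\prod_{i=1}^r\chi_{j_i}(u_i-t)\,dt,\qquad B_\bj\in\Pi_\bj,\qquad\|B_\bj\|_1\le C2^{-|\bj|}.
\]
Writing $\ell=\ell(\bj)$, Lemma \ref{lem-sample} gives
\begin{equation}\label{column}
\sum_{\x\in\cG_\bj}|B_\bj(\x-\bb)|\le C2^{-\ell}\qquad\text{for every }\bb.
\end{equation}
In particular $\|B_\bj\|_\infty\le C2^{-\ell}$, so the series converges absolutely and uniformly.

\emph{Step 2: counting.} Let $d=d(\bj)=\sum_{i=0}^r(\ell-j_i)$. Then $|\cG_\bj|=8^r2^{r\ell-d}$, and at most $(d+1)^r$ indices share a given pair $(\ell,d)$. Call $\bj$ \emph{exact} if $\ell\le J$ or $d>2r(\ell-J)$. For an exact index with $\ell>J$ we have $r\ell-d<rJ-d/2$, and for each $d$ there are at most $d$ such values of $\ell$. Therefore
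\begin{equation}\label{exact}
\sum_{\bj\text{ exact}}|\cG_\bj|\le8^r\sum_{d\ge0}(d+1)^r\Big(\sum_{\ell=0}^J2^{r\ell-d}+d\,2^{rJ-d/2}\Big)\le C2^{rJ}.
\end{equation}
Every other index has $\ell=J+l$ with $l\ge1$ and $d\le2rl$. For each $l$ there are at most $Cl^{r+1}$ of them.

\emph{Step 3: rounding.} Put $N=2^{rJ}$. Repeating points if necessary, write $\mu=N^{-1}\sum_{k=1}^Py_k\delta_{\bb_k}$ with $0<y_k\le1$. We apply Lemma \ref{lem-round} to the forms
\[
\sum_kz_k\qquad\text{and}\qquad\sum_kz_kB_\bj(\x-\bb_k)\quad(\bj\text{ exact},\ \x\in\cG_\bj),
\]
and to the rows
\[
\big(2^{J+l/2}B_\bj(\x-\bb_k)\big)_{k=1}^P\qquad(\bj\text{ not exact},\ \ell(\bj)=J+l,\ \x\in\cG_\bj).
\]
By (\ref{exact}), there are $K\le CN$ forms. By (\ref{column}), the absolute column sums are at most $A=C\sum_{l\ge1}l^{r+1}2^{-l/2}$, which depends only on $r$.

The resulting $\nu=N^{-1}\sum_kz_k\delta_{\bb_k}$ is a probability measure. At most $N$ of the $z_k$ equal $1$, so $\nu$ has at most $N+2K\le CN$ atoms. The function $B_\bj*(\mu-\nu)$ lies in $\Pi_\bj$. On $\cG_\bj$, it vanishes if $\bj$ is exact, and is bounded by $2AN^{-1}2^{-J-l/2}$ otherwise. By Lemma \ref{lem-sample},
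\[
\|B*(\mu-\nu)\|_\infty\le CN^{-1}2^{-J}\sum_{l\ge1}l^{r+1}2^{-l/2}\le C2^{-(r+1)J}.\qedhere
\]
\end{proof}

\begin{thm}\label{thm-prune}
Let $g$ be a network (\ref{net}) of any size with $\sum_{k\ge1}|\alpha_k|\le V$. Suppose that at most $K$ different sets $\cS_k$ occur, each with at most $r$ elements. For every $M\ge1$ there is $\tilde g\in\cN_M$, using only neurons of $g$, such that $\sum_{k\ge1}|\tilde\alpha_k|\le V$ and
\[
\|g-\tilde g\|_{L_\infty(\Omega)}\le C_rV(K/M)^{1+1/r}.
\]
The constant $C_r$ does not depend on $n$.
\end{thm}
\begin{proof}
By (\ref{B1}), the neurons with a given set $\cS$ add up on $\Omega$ to $(B*\mu_\cS)(\x_\cS)$, where $\mu_\cS=\sum_{\cS_k=\cS}\alpha_k\delta_{\bb_k}$. Apply Lemma \ref{lem-core} in dimension $|\cS|\le r$ with $m=\lfloor M/K\rfloor$, and sum over $\cS$.
\end{proof}

The theorem applies directly to the network constructed in \cite{Xu}.

\begin{cor}
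Let $f\in C^{n+1}(\Omega)$. The fully connected network with parameter $q$ contains at most $\lceil q^{2n/(n+1)}\rceil$ neurons which, together with a constant, approximate $f$ uniformly with error $O(q^{-2})$.
\end{cor}
\begin{proof}
Extend $f$ to a compactly supported $C^{n+1}$ function. Its PWL interpolant
\[
\sum_{\bk\in\Z^n}f\big((\bk+\one)/q\big)B(q\x-\bk)
\]
has error $O(q^{-2})$. Insert (\ref{B2}). The weight of $\phi(\x-\bk/q)$ is $q$ times an $(n+1)$-fold difference of $f$ with steps of length $O(1/q)$, so it is $O(q^{-n})$. Only $O(q^n)$ weights are nonzero. By Lemma \ref{lem-offset}, the interpolant is thus an output of the fully connected network with $V=O(1)$. Apply Theorem \ref{thm-prune} with $r=n$ and $K=2^n$.
\end{proof}

\section{Approximation ability of EHH neural networks}

\subsection{Interaction order and ANOVA decomposition}

Put $\partial_0=-(\partial_1+\cdots+\partial_n)$, and let $\partial_\cT=\prod_{i\in\cT}\partial_i$ for $\cT\subset\{0,1,\ldots,n\}$.

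\begin{definition}
The \textbf{interaction order} of a non-affine $f\in W^{n+1,1}(\Omega)$ is
\[
\rho(f)=\max\{|\cT|-1:\ \cT\subset\{0,\ldots,n\},\ \partial_\cT f\ne0\}.
\]
\end{definition}

Since $\partial_i^2=-\sum_{j\ne i}\partial_i\partial_j$, with $j$ running over $\{0,\ldots,n\}$, we have $1\le\rho(f)\le n$.

\begin{lem}\label{lem-upper}
Let $1\le r\le n$, and let $f\in W^{n+1,1}(\Omega)$ satisfy $\partial_\cT f=0$ whenever $|\cT|\ge r+2$. (For $r=n$ this is no condition.) Then
\[
E_M(f)_\infty\le C_n\|f\|_{W^{n+1,1}}M^{-1-1/r},\qquad M\ge1.
\]
\end{lem}
\begin{proof}
We first derive a representation that holds for all $f\in W^{n+1,1}$. Let $(\bb,\mathbf 0)$ denote the point with coordinates $\bb$ in $\cS$ and zeros elsewhere. For smooth $f$, the ANOVA decomposition anchored at the origin is
\[
f(\x)=f(\mathbf 0)+\sum_{\emptyset\ne\cS\subset\{1,\ldots,n\}}\int_{\mathbf 0\le\bb\le\x_\cS}\partial_\cS f(\bb,\mathbf 0)\,d\bb .
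\]
The indicator of $\{\bb\le\x_\cS\}$ equals $-\sum_{j\in\cS}\partial_{\beta_j}\phi(\x_\cS-\bb)$ almost everywhere, and $\phi(\x_\cS-\bb)=0$ when some $\beta_j=1$. Integration by parts gives
\begin{equation}\label{repr}
\begin{split}
f(\x)=f(\mathbf 0)&+\sum_\cS\int_{[0,1]^\cS}\phi(\x_\cS-\bb)\sum_{j\in\cS}\partial_j\partial_\cS f(\bb,\mathbf 0)\,d\bb\\
&+\sum_\cS\sum_{j\in\cS}\int_{[0,1]^\cS\cap\{\beta_j=0\}}\phi(\x_\cS-\bb)\,\partial_\cS f(\bb,\mathbf 0)\,d\bb_{\cS\setminus\{j\}} .
\end{split}
\end{equation}
We call these the interior terms and the face terms. A face term with $|\cS|=1$ is a multiple of a single neuron.

The inequality $|v(0)|\le\int_0^1(|v|+|v'|)$, used in $k$ variables, shows that the trace on a face of codimension $k$ is bounded from $W^{k,1}(\Omega)$ to $L_1$. In each integral of (\ref{repr}), the order of the derivative and the codimension add up to $n+1$. So all densities have $L_1$ norm at most $C\|f\|_{W^{n+1,1}}$. By approximation, (\ref{repr}) holds for all $f\in W^{n+1,1}\subset C(\Omega)$, with the densities understood as traces.

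Now use the hypothesis. Face terms with $|\cS|\ge r+2$ vanish. Interior terms with $|\cS|\ge r+1$ vanish too, because
\[
\sum_{j\in\cS}\partial_j\partial_\cS f=-\sum_{j\in\{0,\ldots,n\}\setminus\cS}\partial_{\cS\cup\{j\}}f .
\]
Each remaining term is therefore an integral of neurons against a measure $\mu$ on a cube of dimension at most $r$. By (\ref{B1}), an interior term equals $(B*\mu)(\x_\cS)$. By (\ref{cap}) and (\ref{B1}), a face term with $\cS'=\cS\setminus\{j\}\ne\emptyset$ equals
\[
(B*\mu)(\x_{\cS'})-(B*\mu)(\x_{\cS'}-x_j\one).
\]
These identities hold for every measure on the cube. Replacing $\mu$ by the measure $\nu$ of Lemma \ref{lem-core} turns the term into at most $m$ neurons, with error at most $C\|\mu\|(m+1)^{-1-1/r}$. The number of terms depends only on $n$, and we divide the $M$ neurons equally among them, rounding down.
\end{proof}

This already gives a quantitative form of the theorem of \cite{Xu} for all continuous functions. The proof in \cite{Xu} bounds the error by the first-order modulus of continuity. Here it is replaced by the modulus of smoothness $\omega_{n+1}$ of order $n+1$.

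\begin{cor}
For every $f\in C(\Omega)$ and $M\ge1$,
\[
E_M(f)_\infty\le C_n\big(\omega_{n+1}(f,M^{-1/n})+M^{-1-1/n}\|f\|_\infty\big).
\]
\end{cor}
\begin{proof}
Let $h=M^{-1/n}$. By \cite{JS}, there is $f_1$ with
$\|f-f_1\|_\infty+h^{n+1}\|f_1\|_{W^{n+1,\infty}}\le C(\omega_{n+1}(f,h)+h^{n+1}\|f\|_\infty)$.
Apply Lemma \ref{lem-upper} to $f_1$ with $r=n$.
\end{proof}

\subsection{Lower bounds}

In this subsection, $g$ is a network in $r$ variables with at most $M$ neurons, whose weights and offsets are arbitrary real numbers. The operator $L$ annihilates constants and all neurons that omit a variable. By (\ref{fund}), $Lg$ is a combination of at most $M$ point masses.

Fix $\zeta\in C_c^\infty((0,1)^r)$ with $\int\zeta=1$. Divide $[0,1]^r$ into cubes $I$ of side $h$, where $1/h$ is an integer. Let $\zeta_I(\x)=\zeta((\x-\x_I)/h)$, with $\x_I$ the lowest corner of $I$. Call $I$ \emph{free} if its interior contains none of the point masses. All but at most $M$ cubes are free, and $\int gL\zeta_I=0$ for a free cube. Since $\|L\zeta_I\|_\infty\le Ch^{-r-1}$, every $f\in L_1([0,1]^r)$ satisfies
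\begin{equation}\label{free}
\|f-g\|_1\ge ch^{r+1}\sum_{I\text{ free}}\Big|\int fL\zeta_I\Big| .
\end{equation}

\begin{lem}\label{lem-lower}
If $f\in W^{r+1,1}([0,1]^r)$ and $Lf\ne0$, there is $c_f>0$ such that $\|f-g\|_1\ge c_fM^{-1-1/r}$ for all $M\ge1$ and all such $g$.
\end{lem}
\begin{proof}
Let $w=Lf$, so that $|\int fL\zeta_I|=|\int w\zeta_I|$. As $h\to0$, the sum $\sum_I|\int w\zeta_I|$ over all cubes tends to $\|w\|_1$. This is clear for continuous $w$. It follows in general by density, because the sum is a seminorm bounded by $\|\zeta\|_\infty\|w\|_1$.

Choose $\delta>0$ such that $\|\zeta\|_\infty\int_{\mathcal A}|w|\le\|w\|_1/4$ for all sets $\mathcal A$ of measure at most $\delta$. Take $1/h=\lceil(M/\delta)^{1/r}\rceil$. The cubes that are not free have total measure at most $\delta$, so for large $M$ the sum in (\ref{free}) is at least $\|w\|_1/2$. This proves the bound for large $M$. It extends to all $M$ because the best error is nonincreasing in $M$.
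\end{proof}

\subsection{Exact order for an individual function}

\begin{thm}\label{thm-single}
Let $f\in W^{n+1,1}(\Omega)$ be non-affine. There is $c_f>0$ such that, for all $M\ge1$ and $1\le p\le\infty$,
\[
c_fM^{-1-1/\rho(f)}\le E_M(f)_p\le C_n\|f\|_{W^{n+1,1}}M^{-1-1/\rho(f)} .
\]
\end{thm}
\begin{proof}
Put $r=\rho(f)$. The upper bound is Lemma \ref{lem-upper}. For the lower bound it suffices to take $p=1$, and the case $r=n$ is Lemma \ref{lem-lower}. For $r<n$, we restrict $f$ to suitable $r$-dimensional slices.

For $\cP\subset\{0,\ldots,n\}$, let $D_\cP=\sum_{i\in\cP}\partial_i$. We claim that $\{0,\ldots,n\}$ has a partition into nonempty blocks $\cP_0,\ldots,\cP_r$ with
\begin{equation}\label{blocks}
D_{\cP_0}\cdots D_{\cP_r}f\ne0 .
\end{equation}
Take $\cT$ with $|\cT|=r+1$ and $\partial_\cT f\ne0$. The singletons of $\cT$ and the complement $\cT^c$ form $r+2\ge3$ blocks. For a block $a$, let $R_a$ be the product of the operators $D_\cP$ over the other blocks. Merging two blocks $a,b$ gives a partition into $r+1$ blocks whose operator in (\ref{blocks}) is $R_a+R_b$. If $a,b$ are two distinct singletons of $\cT$, then
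\[
2\partial_\cT=2R_{\cT^c}=(R_{\cT^c}+R_a)+(R_{\cT^c}+R_b)-(R_a+R_b).
\]
So one of these three mergers satisfies (\ref{blocks}).

Label the blocks so that $0\in\cP_0$. Let $\mathbf v_1,\ldots,\mathbf v_r\in\R^n$ be the indicator vectors of $\cP_1,\ldots,\cP_r$. Complete them to a basis, and write $\x=\sum_{j\le r}y_j\mathbf v_j+\sum_{j>r}z_j\mathbf v_j$. Then $D_{\cP_j}=\partial/\partial y_j$ for $j\ge1$, and $D_{\cP_0}=-\sum_{j\ge1}D_{\cP_j}$. Thus (\ref{blocks}) says that $L_\y f\ne0$. Choose a product of cubes $\mathcal Y\times\mathcal Z$ in these coordinates, contained in $\Omega$, on which $L_\y f$ is not zero almost everywhere. By Fubini's theorem, for $\z$ in a subset of $\mathcal Z$ of positive measure, the slice $f(\cdot,\z)$ belongs to $W^{r+1,1}(\mathcal Y)$ and is not annihilated by $L$.

For fixed $\z$, the variable $x_i$ is constant if $i\in\cP_0$, and equals $y_j$ plus a constant if $i\in\cP_j$, $j\ge1$. A neuron therefore restricts to a constant, to a neuron in $\y$, or to the minimum of a neuron in $\y$ and a nonnegative constant. By (\ref{cap}), every $g\in\cN_M$ restricts to a network in $\y$ with at most $2M$ neurons.

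Let $g_M\in\cN_M$ be any sequence. Lemma \ref{lem-lower}, rescaled to $\mathcal Y$, and Fatou's lemma give
\[
\liminf_{M\to\infty}M^{1+1/r}\|f-g_M\|_1\ge c\int_{\mathcal Z}\liminf_{M\to\infty}M^{1+1/r}\|(f-g_M)(\cdot,\z)\|_{L_1(\mathcal Y)}\,d\z>0,
\]
where $c$ is the Jacobian of the change of variables. Taking $g_M$ within $M^{-3}$ of the best error, and using that $E_M(f)_1$ is nonincreasing, we obtain the lower bound.
\end{proof}

\begin{remark}
Every non-affine quadratic has $\rho=1$, and hence the rate $M^{-2}$ in every dimension. The product $x_1\cdots x_n$ has $\rho=n-1$ for $n\ge2$. The function $e^{x_1+\cdots+x_r}$ has $\rho=r$, so each of the rates $M^{-2},M^{-3/2},\ldots,M^{-1-1/n}$ occurs. By (\ref{repr}), this last function is a uniform limit of networks in $r$ variables with $\ell_1$-bounded weights. The order in $M$ in Theorem \ref{thm-prune} is therefore optimal.
\end{remark}

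\subsection{Exact order on Sobolev classes}

We use three standard facts \cite{AF,BL}, valid for $0<s<n+1$ and $1\le\tau\le\infty$. First, there is a bounded linear extension from $W^{s,\tau}(\Omega)$ to functions in $W^{s,\tau}(\R^n)$ supported in $[-1,2]^n$. Second, for $0<h\le1$, each $f\in W^{s,\tau}(\R^n)$ splits as
\begin{equation}\label{split}
f=f_0+f_1,\qquad\|f_0\|_\tau+h^{n+1}\|f_1\|_{W^{n+1,\tau}}\le Ch^s\|f\|_{W^{s,\tau}} .
\end{equation}
Third,
\begin{equation}\label{interp}
\|f\|_{W^{s,\tau}}\le C\|f\|_\tau^{1-s/(n+1)}\|f\|_{W^{n+1,\tau}}^{s/(n+1)} .
\end{equation}

\begin{thm}\label{thm-class}
Let $1\le p,\tau\le\infty$ and $s>n(1/\tau-1/p)_+$. Then
\[
\sup_{\|f\|_{W^{s,\tau}(\Omega)}\le1}E_M(f)_p\asymp M^{-\min\{s,\,n+1\}/n}.
\]
\end{thm}
\begin{proof}
For $s\ge n+1$, use the embedding $W^{s,\tau}\subset W^{n+1,1}$ with Lemma \ref{lem-upper}, and apply Lemma \ref{lem-lower} to $e^{x_1+\cdots+x_n}$. From now on, $s<n+1$.

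\emph{Lower bound.} In (\ref{free}), take $r=n$, $1/h=\lceil(2M)^{1/n}\rceil$ and $f=h^{s+n+1}\sum_IL\zeta_I$. Then $\|f\|_\tau\le Ch^s$ and $\|f\|_{W^{n+1,\tau}}\le Ch^{s-n-1}$, so $\|f\|_{W^{s,\tau}}\le C$ by (\ref{interp}). Also $\int fL\zeta_I=h^{s-1}\|L\zeta\|_2^2$, and $L\zeta\ne0$ because $\zeta=\phi*L\zeta$. At least $h^{-n}/2$ cubes are free, so $E_M(f)_1\ge ch^s$.

\emph{Upper bound: decomposition.} Increasing $p$ to $\tau$ if necessary, assume $\tau\le p$. Take $f$ in the unit ball, extend it to $\R^n$, and write $F^{[j]}=2^{jn}F(2^j\cdot)$. Choose $\eta\in C_c^\infty(\R^n)$ such that $\Phi=B*\eta$ has integral $1$ and vanishing moments of orders $1,\ldots,n$. This is possible since the conditions form a triangular system for the moments of $\eta$.

By (\ref{B3}), $\Phi-\Phi^{[-1]}=B*\theta$ with $\theta=\eta-\pi_0*\eta^{[-1]}$. The moments of orders $0,\ldots,n$ of $B*\theta$ vanish, and $\int B=1$, so those of $\theta$ vanish as well. Put $u_0=\eta*f$ and $u_j=\theta^{[j]}*f$ for $j\ge1$. Taylor's formula and (\ref{split}) with $h=2^{-j}$ give
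\begin{equation}\label{uj}
\|u_j\|_\tau\le C2^{-js}.
\end{equation}
By telescoping, for every $J\ge0$,
\begin{equation}\label{levels}
f=\sum_{j\ge0}B^{[j]}*u_j=\Phi^{[J]}*f+\sum_{j>J}B^{[j]}*u_j .
\end{equation}
Let $\gamma=1/\tau-1/p$. Young's inequality gives $\|B^{[j]}*u_j\|_p\le C2^{-j(s-n\gamma)}$, so the series converges in $L_p$ and $\|f\|_p\le C$. It now suffices to reach the error $C2^{-Js}$ with $C2^{nJ}$ neurons.

\emph{Coarse part.} By (\ref{split}) with $h=2^{-J}$, we have $\|\Phi^{[J]}*f\|_{W^{n+1,\tau}}\le C2^{J(n+1-s)}$. Lemma \ref{lem-upper} approximates this function uniformly within $C2^{-Js}$ by $2^{nJ}$ neurons. If $\tau=p$, the terms with $j>J$ can be dropped, and we are done.

\emph{Fine part.} Let $\tau<p$, and fix $\delta>0$ with $(n+\delta)\gamma<s$. For $j>J$ and each dyadic cube $I$ of side $2^{-j}$, put
\[
M_j=2^{nJ-\delta(j-J)},\quad\varepsilon_j=2^{-js}\Big(\frac{2^{jn}}{M_j}\Big)^{1/\tau},\quad b_I=2^{jn}\int_I|u_j|,\quad m_I=\big\lfloor(b_I/\varepsilon_j)^\tau\big\rfloor .
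\]
By H\"older's inequality and (\ref{uj}), $\sum_Ib_I^\tau\le C2^{jn-js\tau}$, and hence $\sum_Im_I\le CM_j$. Lemma \ref{lem-core}, rescaled to $I$, approximates $B^{[j]}*(u_j1_I)$ by $m_I$ shifts of $B^{[j]}$ with uniform error at most
\[
\frac{Cb_I}{m_I+1}\le C\min\{b_I,\varepsilon_j\}.
\]
This error is supported in $\x_I+2^{-j}[0,3]^n$, and for fixed $j$ these cubes have bounded overlap. So the $L_p$ error at level $j$ is at most $C\varepsilon_j$ if $p=\infty$, and at most $C\varepsilon_j^{1-\tau/p}(2^{-jn}\sum_Ib_I^\tau)^{1/p}$ otherwise. In both cases it is at most
\[
C2^{-js}\big(2^{jn}/M_j\big)^\gamma=C2^{-Js}\,2^{-(j-J)(s-(n+\delta)\gamma)} .
\]
Summing over $j>J$ gives the error $C2^{-Js}$ with at most $C\sum_{j>J}M_j\le C2^{nJ}$ shifts. By (\ref{B2}), the homogeneity of $\phi$ and Lemma \ref{lem-offset}, each shift costs a bounded number of neurons.
\end{proof}

\subsection{Approximation with a fixed hidden layer}

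In the construction of \cite{Xu}, only the weights depend on the target. This feature can be kept on H\"older classes, with the optimal order of Theorem \ref{thm-class}.

\begin{thm}\label{thm-fixed}
Let $0<s<n+1$ and $M\ge1$. There are $M$ neurons, independent of $f$, and weights depending linearly on $f$, such that the resulting $g\in\cN_M$ satisfies
\[
\|f-g\|_\infty\le CM^{-s/n}\|f\|_{W^{s,\infty}}\qquad\text{for all }f\in W^{s,\infty}(\Omega).
\]
\end{thm}
\begin{proof}
For the estimates, let $\|f\|_{W^{s,\infty}}\le1$. Use the first series in (\ref{levels}) with $\tau=\infty$, and drop the levels $j>J$ at the cost $C2^{-Js}$. For $j\le J$, the function $u_j$ is supported in a fixed family of $O(2^{jn})$ dyadic cubes $I$ of side $2^{-j}$. For such a cube, let $v(\bb)=u_j(\x_I+2^{-j}\bb)$, $\bb\in[0,1]^n$.

The derivatives of $\theta$ also have vanishing moments of orders $0,\ldots,n$. The proof of (\ref{uj}) therefore gives $\|v\|_{C^N}\le C_N2^{-js}$ for every $N$. Hence the expansion of $v$ in tensor Chebyshev polynomials on $[0,1]^n$ satisfies
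\[
v=\sum_{\bk\in\mathbb N_0^n}v_\bk T_\bk,\qquad|T_\bk|\le1,\qquad|v_\bk|\le C2^{-js}(1+|\bk|)^{-3n-3}.
\]
Fix $\kappa$ with $s/(n+1)<\kappa<1$, and let $m_j=2^{\kappa n(J-j)}$. Apply Lemma \ref{lem-core} to the measure $T_\bk\,d\bb$ with $\lfloor m_j(1+|\bk|)^{-n-1}\rfloor$ atoms, and call the result $\nu_{j,\bk}$. It does not depend on $f$. The measure $\nu=\sum_\bk v_\bk\nu_{j,\bk}$ is linear in $f$ and is supported in a fixed set of at most $Cm_j$ points. Since $(n+1)(1+1/n)\le2n+2$,
\[
\|B*(v\,d\bb-\nu)\|_\infty\le C2^{-js}m_j^{-1-1/n}\sum_\bk(1+|\bk|)^{-n-1}\le C2^{-Js}2^{-(J-j)(\kappa(n+1)-s)} .
\]
By bounded overlap, the same bound holds for the whole level $j$, and the sum over $j\le J$ is at most $C2^{-Js}$. The number of shifts is at most $C\sum_{j\le J}2^{jn}m_j\le C2^{nJ}$. They are converted into neurons as before. Choose $J$ as large as $M$ permits, and take $g=0$ for small $M$.
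\end{proof}

\section{Conclusions}

\subsection{Conclusions}

The universal approximation theorem for the EHH neural network has been sharpened to matching upper and lower bounds. Although the network is piecewise linear, it makes full use of smoothness up to the order $n+1$, whereas the fully connected construction stops at the order $2$. For an individual smooth non-affine function, the rate is one of $M^{-2},M^{-3/2},\ldots,M^{-1-1/n}$, and the interaction order decides which one. The upper bounds also hold for the AHH model, which contains every EHH network.

\subsection{Future work}

The dependence of the constants on the dimension has not been optimized. The borderline case $s=n(1/\tau-1/p)$ of Theorem \ref{thm-class} and the case $s=n+1$ of Theorem \ref{thm-fixed} are not treated here. Our lower bounds do not cover the AHH model, whose additional kink directions may allow faster rates. It also remains to be seen whether the training algorithm of \cite{Xu} attains the optimal orders from data.

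\end{document}
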